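# Optimal Stability Constants for Aggregation Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregation graph neural network (Agg-GNN) diffuses a signal $a$ times over a graph with $N$ nodes and runs a Euclidean CNN on the sequence observed at each node. Parada-Mayorga, Wang, Gama and Ribeiro bounded its first-order sensitivity to graph perturbations with the constants $N\sqrt{a+1}\,L_0$ and $N\sqrt{a+1}\,L_1$, where $L_0$ and $L_1$ measure the smoothness of the first-layer filters. We determine, up to absolute constants, the factor that should replace $N$. For undirected graphs with shift operators of norm at most $\rho$, it is $\kappa$ for nonnegative weights and $\kappa^2$ for signed weights. Here $\kappa$ is explicit and at most of order $\min\{\log N,\log\log a\}$. It is an absolute constant if the nodes share their filter or if $\rho\ge1$. For directed graphs, with the filter conditions imposed on the circle of radius $\rho$, the factor is at most $4.1$. The bounds have no second-order remainder when both graphs belong to the class considered.

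## I. Introduction

Graphs are often estimated from data or change during operation, so a network that uses them should not depend too sharply on their weights. For Agg-GNNs, introduced in [2], this question was studied by Parada-Mayorga, Wang, Gama and Ribeiro [1]. They assume that all cyclic shifts of the first-layer filters are $L_0$-Lipschitz and $L_1$-integral Lipschitz on a bounded set of frequencies. Their main result [1, Theorem 3], derived to first order in the perturbation, has the stability constants

$$C_0=N\sqrt{a+1}\,L_0,\qquad C_1=N\sqrt{a+1}\,L_1. \tag{1}$$

To our knowledge (1) has not been improved. Powers of $N$ also appear in the bounds for selection GNNs [3] and node-variant filters [4], [5]. For a general graph filter some loss is unavoidable, because Lipschitz functions need not be operator Lipschitz [7]. We show that the circulant structure of an Agg-GNN removes almost all of this loss, and we identify the part that remains. Our contributions are:

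**(C1)** Bounds for undirected graphs that are uniform in $N$ and use the filter conditions only at the two ends of the spectral interval.

**(C2)** Matching lower bounds for every graph size, number of aggregations, norm bound and number of distinct filters.

**(C3)** A bound for directed graphs, with no normality assumption, in which $N$ is replaced by $4.1$.

Two consequences are relevant for design:

**(I1)** If the nodes share a filter, or the spectral interval is $[-1,1]$, the worst-case sensitivity of the first layer is determined, up to an absolute constant, by two quadratic forms in the coefficients of each filter.

**(I2)** Giving different filters to different nodes has an unbounded cost. At its worst, this cost is of order $\log\log a$ for nonnegative weights and $(\log\log a)^2$ for signed weights.

Section II describes the architecture. Section III states the results, compares them with earlier work and proves them. Section IV concludes, and the Appendix contains four auxiliary lemmas.

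## II. Aggregation GNNs

### A. Aggregation stage

A graph is represented by a shift operator $S\in\mathbb R^{N\times N}$ and a signal by $x\in\mathbb R^N$. Fix $a\ge1$ and put $n=a+1$. Aggregation gives node $i$ the vector $\big((S^kx)(i)\big)_{k=0}^{a}\in\mathbb R^n$.

### B. CNN stage

Node $i$ multiplies this vector by a real circulant matrix $H_i=(h_{i,k-m})_{m,k=0}^{a}$, with indices taken modulo $n$. Define

$$p_{i,m}(\lambda)=\sum_{k=0}^a h_{i,k-m}\lambda^k,\qquad P_i=(p_{i,0},\dots,p_{i,a}).$$

These are the cyclically shifted polynomials on which [1] places its hypotheses. Aggregation followed by the first filter is the linear map

$$F(S)x=\Big(\big(p_{i,m}(S)x\big)(i)\Big)_{i,m}\in\mathbb R^{Nn}.$$

The whole network is

$$\Phi(S)\{x\}=\sigma_LH^{(L)}\cdots\sigma_2H^{(2)}\sigma_1F(S)x .$$

Each $\sigma_\ell$, which may include pooling, is $1$-Lipschitz. The filters $H^{(\ell)}$ do not depend on $S$ and satisfy $\|H^{(\ell)}\|\le B_\ell$.

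### C. Notation and conventions

Vectors carry the Euclidean norm and matrices the operator norm. The letters $C,c$ denote positive absolute constants that may change between occurrences, and the constants in $O(\cdot)$ are absolute. We write $F'(S)\{E\}$ for the Fréchet derivative in the direction $E$.

We assume that at most $D$ of the matrices $H_i$ are distinct, where $1\le D\le N$. A shared filter corresponds to $D=1$, and $D=N$ imposes no restriction.

## III. Stability of Aggregation GNNs

### A. Perturbations and the notion of stability

We use the perturbation model of [1],

$$\tilde S=S+T(S),\qquad T(S)=T_0+T_1S. \tag{2}$$

Stability constants $C_0,C_1$ bound the change of $F$ by $C_0\|T_0\|+C_1\|T_1\|$, up to terms of second order. This implies the formulation in [1, Definition 3], since $\|T_1\|$ is the norm of the derivative of $T$, and $\|T_0\|\le\sup_S\|T(S)\|$ when the zero shift is admissible.

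**Definition 1.** The first-layer filters have *constants $(L_0,L_1)$ on* a set $X\subset\mathbb C$ if $|p_{i,m}'(\lambda)|\le L_0$ and $|\lambda p_{i,m}'(\lambda)|\le L_1$ for all $i,m$ and all $\lambda\in X$.

### B. Stability theorems

For undirected graphs we work on an interval $\Omega=[\alpha,\rho]$ with $\rho>0$ and $|\alpha|\le\rho$. The interval between the extreme eigenvalues of a nonzero adjacency matrix or Laplacian has this form. Put

$$M(r)=\max\Big\{0,\ \log_2\frac{1}{(1-r)(1+nr^{n-1})}\Big\}\quad\text{for }0\le r<1-\tfrac1n,$$

and $M(r)=0$ for $r\ge1-\frac1n$. Define

$$M=\max\{M(|\alpha|),M(\rho)\},\qquad \kappa=\log_2\big(2+\min\{D,M\}\big). \tag{3}$$

Since $M\le\log_2n$, we always have $\kappa\le\log_2(2+\log_2(a+1))$.

**Theorem 1.** *Let $S,\tilde S$ be symmetric with spectra in $\Omega$, and let $\Lambda=\max_i\max\{\|P_i'(\alpha)\|,\|P_i'(\rho)\|\}$. Then, for every matrix $E$,*

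$$\|F(S)-F(\tilde S)\|\le C\kappa^2\Lambda\|S-\tilde S\|,\qquad \|F'(S)\{E\}\|\le C\kappa^2\Lambda\|E\| .$$

*If $S$ has nonnegative entries and $\rho\le1$, both bounds hold with $\kappa$ in place of $\kappa^2$.*

*Proof.* See Section III-G1.

Shift operators of directed graphs can have complex eigenvalues, so a disc takes the place of the interval.

**Theorem 2.** *Let $S,\tilde S$ be any matrices of norm at most $\rho$, and let $\Lambda_\circ=\max_i\max_{|z|=\rho}\|P_i'(z)\|$. Then, for every matrix $E$,*

$$\|F(S)-F(\tilde S)\|\le4.1\,\Lambda_\circ\|S-\tilde S\|,\qquad \|F'(S)\{E\}\|\le4.1\,\Lambda_\circ\|E\| .$$

*For $N\ge2$ and every choice of filters, the best Lipschitz constant of $F$ on this class is at least $\Lambda_\circ/\sqrt2$.*

*Proof.* See Section III-G2.

### C. Stability of the complete network

The next theorem is the improved form of [1, Theorem 3].

**Theorem 3.** *Let $\tilde S$ be given by (2), and assume one of the following.*

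*(a) $S$ is symmetric with spectrum in $[\alpha,\rho]$, and the filters have constants $(L_0,L_1)$ on the two-point set $\{\alpha,\rho\}$. Put $K=C\kappa^2$. If $S$ has nonnegative entries and $\rho\le1$, put $K=C\kappa$.*

*(b) $\|S\|\le\rho$, and the filters have constants $(L_0,L_1)$ on $\{|z|=\rho\}$. Put $K=4.1$.*

*Then*

$$\big\|\Phi(S)\{x\}-\Phi(\tilde S)\{x\}\big\|\le\Big(\prod_{\ell=2}^LB_\ell\Big)\Big(K\sqrt{a+1}\,\big(L_0\|T_0\|+L_1\|T_1\|\big)+R\Big)\|x\| .$$

*Here $R=0$ if $\tilde S$ is symmetric with spectrum in $[\alpha,\rho]$ in case (a), or if $\|\tilde S\|\le\rho$ in case (b). For any other perturbation with $\|T(S)\|\le1$, one can take $R=n^4(1+\rho)^nL_0\|T(S)\|^2$, which does not involve $N$.*

*Proof.* See Section III-G3.

Both values of $K$ in case (a) have the optimal order.

**Theorem 4.** *Let $a\ge1$, $\rho>0$ and $1\le D\le N$ be arbitrary, and let $\Omega=[-\rho,\rho]$. There are real filters, at most $D$ of them distinct, with constants $(1,\rho)$ on all of $\Omega$, and symmetric matrices $S\ne\tilde S$ with spectra in $[\rho/2,\rho]$, such that*

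$$\|F(S)-F(\tilde S)\|\ge c\,\kappa^2\sqrt{a+1}\,\|S-\tilde S\| .$$

*If $\kappa^2$ is replaced by $\kappa$, the matrices can be chosen with nonnegative entries.*

*Proof.* See Section III-G4.

### D. Observations about the stability constants

The perturbation in Theorem 4 can be read as additive, with $T_0=\tilde S-S$. It can also be read as multiplicative, with $T_1=(\tilde S-S)S^{-1}$ and $L_1\|T_1\|\le2\|S-\tilde S\|$. Hence both $C_0$ and $C_1$ are sharp.

The lower bound also passes to ReLU networks of any depth. Take $H^{(\ell)}=B_\ell I$ and no pooling. Since $\|u-v\|\le\|u_+-v_+\|+\|(-u)_+-(-v)_+\|$, one of the inputs $\pm x$ retains half of the first-layer difference.

The optimal replacement for $N$ in (1) therefore has the following order.

| Graphs with $\Vert S\Vert\le\rho$ | Shared filter | Arbitrary filters, $\rho\ge1$ | Arbitrary filters, worst $\rho$ |
|---|---|---|---|
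| Undirected, nonnegative weights | $1$ | $1$ | $\log(2+\min\{N,\log n\})$ |
| Undirected, signed weights | $1$ | $1$ | $\log^2(2+\min\{N,\log n\})$ |
| Directed, conditions on the circle | $1$ | $1$ | $1$ |

The last column is attained at $\rho=1-2(\ln n)/n$, where $n\rho^{n-1}\le1$ and $M(\rho)\ge\log_2\frac{n}{4\ln n}$. The usual intervals $[-1,1]$, $[0,1]$ and $[0,2]$ all have $\kappa=1$.

If $\alpha<\rho$, taking $S$ and $\tilde S$ to be multiples of the identity shows that the Lipschitz constant of $F$ is at least $\Lambda$ for every choice of filters. When $D=1$ or $M=0$, it thus lies between $\Lambda$ and $C\Lambda$. This proves (I1).

### E. Sketch of the proofs

Theorems 1 and 4 rest on three observations.

**(O1)** The discrete Fourier transform turns every circulant filter into a weighted family of the fixed polynomials $g_\omega(\lambda)=\sum_{k\le a}(\omega\lambda)^k$. Nodes can favor different frequencies $\omega$, which leads to a maximal function over $\omega$.

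**(O2)** Summation by parts splits $g_\omega$ into a part that costs an absolute constant and a resolvent. At an endpoint $r$, the resolvent matters on only about $M(r)$ dyadic scales.

**(O3)** On these scales the resolvent acts as a spectral cutoff on each side of the perturbation. Each side costs a factor $\kappa$. Nonnegative weights remove the cost on the output side.

Several tools are classical. We use the divided-difference formula of Daleckii–Krein and Birman–Solomyak (see [7]), the dyadic argument of Rademacher and Menshov (see [8]), and the linearization argument behind Stein's maximal theorem [9]. The lower bound builds on the Hilbert matrix example for triangular truncation [10]. Theorem 2 uses Gallagher's approach to the large sieve [11].

### F. Comparison with earlier stability results

The argument of [1] estimates each $p_{i,m}$ separately and passes through Frobenius norms, which introduces $N$. For selection GNNs, [3] obtains a factor $1+\delta\sqrt N$, where $\delta$ measures eigenvector misalignment. For node-variant filters, [4] obtains $\sqrt N(1+8N)$, and [5] obtains $2\sqrt N(1+N\varepsilon)$ with another misalignment parameter $\varepsilon$. These three papers do not assume conditions on cyclic shifts. Our gain comes from using all the shifts together.

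Bounds free of $N$ are known in terms of the coefficient sum $\sum_kk|h_k|$ (see [6]), but this sum can exceed $L_0$ by a factor of order $a$. For example, if $4\mid n$ and $h_k=\cos(k\pi/2)$, then $L_0\le n+1$ on $[-1,1]$, while the sum is of order $n^2$. The general estimates for Lipschitz functions of symmetric matrices [7] lose a logarithm and concern one filter common to all nodes. In that case Theorem 1 loses only a constant.

### G. Proof of theorems

For $|\omega|=1$ put

$$g_\omega(\lambda)=\sum_{k=0}^a(\omega\lambda)^k,\qquad \nu_i(\omega)=\frac1n\Big|\sum_{k=0}^ah_{i,k}\bar\omega^k\Big|^2 .$$

Parseval's identity gives $\|H_iv\|^2=\sum_{\omega^n=1}\nu_i(\omega)|\sum_kv_k\omega^k|^2$ for $v\in\mathbb C^n$. In particular,

$$\|P_i'(\lambda)\|^2=\sum_{\omega^n=1}\nu_i(\omega)|g_\omega'(\lambda)|^2. \tag{4}$$

Let $\Delta$ denote either $(F(S)-F(\tilde S))x$, in which case we set $E=S-\tilde S$, or $F'(S)\{E\}x$, in which case we set $\tilde S=S$. In both cases

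$$\|\Delta\|^2=\sum_i\sum_{\omega^n=1}\nu_i(\omega)|z_\omega(i)|^2,\quad z_\omega=\sum_{k=1}^a\omega^ky_k,\quad y_k=\sum_{j=0}^{k-1}S^jE\tilde S^{k-1-j}x. \tag{5}$$

#### 1) Proof of Theorem 1

For symmetric $S,\tilde S$ with spectral projections $\Pi,\tilde\Pi$, and a kernel $\phi(\lambda,\mu)$, write

$$\phi\{E\}=\sum_{\lambda,\mu}\phi(\lambda,\mu)\,\Pi_\lambda E\,\tilde\Pi_\mu .$$

Let $p^{[1]}(\lambda,\mu)=(p(\lambda)-p(\mu))/(\lambda-\mu)$, with value $p'(\lambda)$ on the diagonal. Then $z_\omega=g_\omega^{[1]}\{E\}x$.

We say that $E$ is *supported on* $I\times\tilde I$ if $E=\Pi_IE\tilde\Pi_{\tilde I}$. On such matrices a kernel $b(\lambda)\tilde b(\mu)$ acts with norm at most $\sup_I|b|\sup_{\tilde I}|\tilde b|$. Consequently, on $[-r,r]^2$,

$$\|(\lambda^k)^{[1]}\{E\}\|\le kr^{k-1}\|E\|,\qquad \sum_{k=1}^a\|(\lambda^k)^{[1]}\{E\}\|\le g_1'(r)\|E\|. \tag{6}$$

Note that $g_1'(r)\le4$ for $r\le1/2$. For vectors indexed by a finite set $\mathcal Z$, define the norm

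$$[\![v_\omega]\!]=\Big(\sum_i\max_{\omega\in\mathcal Z}|v_\omega(i)|^2\Big)^{1/2}.$$

We say that $S$ has *property (P)* if $\|S\|\le1$ and $S^2$ has nonnegative entries. This property holds for the zero matrix and is preserved by $S\mapsto-S$.

**Proposition 1.** *Let $r\ge0$, let $\mathcal Z$ consist of at most $D$ solutions of $\omega^{2n}=1$, and put $\kappa_r=\log_2(2+\min\{D,M(r)\})$. For any symmetric $S,\tilde S$ and any $E$ supported on $[0,r]^2$,*

$$\Big[\!\!\Big[\frac{g_\omega^{[1]}\{E\}x}{1+|g_\omega'(r)|}\Big]\!\!\Big]\le C\kappa_r^2\|E\|\|x\| .$$

*If $S$ has property (P), then $\kappa_r^2$ can be replaced by $\kappa_r$.*

*Proof.* Normalize $\|E\|=\|x\|=1$. By (6), the claim holds for $r\le1/2$, and $\omega=1$ contributes at most $1$. So assume $r>1/2$ and $1\notin\mathcal Z$. Put

$$\beta=nr^{n-1},\quad d_\omega=|1-\omega r|,\quad w_\omega=1+|g_\omega'(r)|,\quad \psi_k(\lambda)=\lambda^{k-1}(\lambda-r).$$

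Lemmas 1 and 2 of the Appendix give

$$\beta\le8d_\omega w_\omega,\qquad |1-r^n|\le9d_\omega^2w_\omega,\qquad \|\psi_k^{[1]}\{E\}\|\le3r^{k-1}. \tag{7}$$

Summation by parts yields

$$(1-\omega r)g_\omega(\lambda)=1-\omega^n\lambda^n+\sum_{k=1}^n\omega^k\psi_k(\lambda). \tag{8}$$

*The case $r\ge1-1/n$.* Here $\sum_{k=1}^nr^{k-1}\le e\beta$. The right side of (8) depends on $\omega$ only through unimodular coefficients. Hence $[\![d_\omega g_\omega^{[1]}\{E\}x]\!]\le(1+3e)\beta$, and the first inequality in (7) finishes this case.

*The case $1/2<r<1-1/n$.* On $[0,r]$ define

$$q_\omega(\lambda)=\frac{1-\omega r}{1-\omega\lambda}=1+\sum_{k\ge1}\omega^k\psi_k(\lambda).$$

Then (8) becomes $(1-\omega r)g_\omega=q_\omega-\omega^n\lambda^n-\sum_{k>n}\omega^k\psi_k$. Since $\beta+3r^n/(1-r)\le4\beta$, the terms after $q_\omega$ contribute at most a constant, as in the first case.

The remaining kernel is

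$$\frac{q_\omega^{[1]}(\lambda,\mu)}{1-\omega r}=\frac{\omega\,q_\omega(\lambda)q_\omega(\mu)}{(1-\omega r)^2}.$$

Extending functions by zero outside $[0,r]$, we must therefore bound

$$[\![\varphi_\omega(S)E\varphi_\omega(\tilde S)x]\!],\qquad \varphi_\omega=\gamma_\omega q_\omega,\quad \gamma_\omega=(d_\omega^2w_\omega)^{-1/2}. \tag{9}$$

As $r^n\le1/e$, (7) gives $\gamma_\omega\le C\min\{1,(\beta d_\omega)^{-1/2}\}$.

The Appendix defines a factorization norm $\Gamma$ and a maximal norm $\mathfrak M_S$. By Lemma 3(a), (9) is at most $\mathfrak M_S(\varphi)\Gamma(\varphi)\le\Gamma(\varphi)^2$. It remains to show that $\Gamma(\varphi)\le C\kappa_r$, and that $\mathfrak M_S(\varphi)\le C$ under (P).

*The bound on $\Gamma$.* Write $s=r-\lambda$, and choose $t_\omega\in r2^{\mathbb Z}$ with $d_\omega\le t_\omega<2d_\omega$. Then $1-r\le t_\omega<4$. We have $|1-\omega\lambda|\ge s$ and $d_\omega\le|1-\omega\lambda|+s$, so $|1-\omega\lambda|\ge(d_\omega+s)/3$. Thus $q_\omega$ is a cutoff at scale $t_\omega$ in the sense of (14). By Lemma 3(c),

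$$\Gamma(\varphi)\le C+\Gamma(\gamma_\omega\mathbf 1_{t_\omega}),$$

where $\mathbf 1_t$ is the indicator of $\{0\le s\le t\}$. We split the frequencies into two groups.

- If $\beta t_\omega\le1$, then $1-r\le t_\omega\le\min\{4,1/\beta\}\le5/(1+\beta)$. These $t_\omega$ take at most $\min\{D,M(r)+4\}$ values. By Lemma 3(b), this group contributes at most $C\kappa_r$.
- If $\beta t_\omega>1$, then $\gamma_\omega\mathbf 1_{t_\omega}$ is a bounded multiple of one of the functions $b_t=(\beta t)^{-1/2}\mathbf 1_t$ with $t\in r2^{\mathbb Z}$ and $t>1/\beta$. Since $\sum_t|b_t|^2\le2$, this group contributes at most $C$.

*The bound on $\mathfrak M_S$ under (P).* For $t\ge1-r$ put $t'=t+1-r^2\in[t,3t]$, and define on $[0,r]$

$$\chi_t(\lambda)=\frac{t'}{t+1-\lambda^2}=\frac{t'}{t'+s(2r-s)} .$$

Since $s(2r-s)\ge s/2$, we have $|\chi_t|\le6t/(t+s)$ and $|\chi_t'|\le24t/(t+s)^2$. So $\chi_{t_\omega}$ is also a cutoff at scale $t_\omega$, and Lemma 3 gives $\mathfrak M_S(q_\omega-\chi_{t_\omega})\le C$. Moreover,

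$$\chi_t(S)=\frac{t'}{t}\,R_t\,\Pi_{[0,r]},\qquad R_t=t\big((t+1)I-S^2\big)^{-1}.$$

Lemma 4 gives $\mathfrak M_S(\chi_{t_\omega})\le24$. As $\gamma_\omega\le C$, we obtain $\mathfrak M_S(\varphi)\le C$. ∎

We now pass to the whole interval. For $\omega^n=1$ let $W_\omega=\max\{|g_\omega'(\alpha)|,|g_\omega'(\rho)|\}$. Lemma 1(i) gives $W_\omega\ge1/5$, so $1+W_\omega\le6W_\omega$. We claim that, for every set $\mathcal Z$ of at most $D$ such roots and every $E$,

$$[\![W_\omega^{-1}g_\omega^{[1]}\{E\}x]\!]\le C\kappa^2\|E\|\|x\|, \tag{10}$$

with $\kappa$ in place of $\kappa^2$ under (P).

Suppose first that $\rho\ge2$. For $\omega\ne1$, Lemma 1 and $|1-\omega\rho|\le3\rho/2$ give

$$g_1'(\rho)\le2n\rho^{n-2}\le24(1+|g_\omega'(\rho)|)\le144|g_\omega'(\rho)|. \tag{11}$$

The inequality between the outer terms is trivial for $\omega=1$. So (10) follows from (6).

Now let $\rho<2$. If $\alpha\ge0$, apply Proposition 1 with $r=\rho$. Otherwise split $E$ into four spectral blocks according to the signs of $\lambda$ and $\mu$. Each block has norm at most $\|E\|$.

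Proposition 1 handles the block on $[0,\rho]^2$. Since $g_\omega(\lambda)=g_{-\omega}(-\lambda)$, it also handles any matrix supported on $[\alpha,0]^2$, when applied to $-S,-\tilde S,-\mathcal Z$ and $r=|\alpha|$.

Divide the mixed block $[0,\rho]\times[\alpha,0)$ into its intersections with

$$[0,\tfrac12]\times[-\tfrac12,0),\qquad(\tfrac12,2]\times[-2,0),\qquad[0,\tfrac12]\times[-2,-\tfrac12).$$

The first piece is covered by (6). On each of the other two, the formula $(\lambda-\mu)^{-1}=\int_0^\infty e^{-u\lambda}e^{u\mu}\,du$ shows that the kernels $\lambda/(\lambda-\mu)$ and $\mu/(\lambda-\mu)$ act with norm at most $4$. We also have

$$g_\omega^{[1]}(\lambda,\mu)=g_\omega^{[1]}(\lambda,0)\frac{\lambda}{\lambda-\mu}-g_\omega^{[1]}(0,\mu)\frac{\mu}{\lambda-\mu}.$$

The two fractions do not depend on $\omega$ and can be absorbed into $E$. The first term is then covered by the bound on $[0,\rho]^2$ for the pair $(S,0)$. The second is covered by the bound on $[\alpha,0]^2$ for the pair $(0,\tilde S)$. The other mixed block is treated in the same way, with the two intervals exchanged. This proves (10).

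Finally, group the nodes into at most $D$ classes $V_j$ with a common filter. For each class choose a root $\omega_j$ maximizing $W_\omega^{-2}\sum_{i\in V_j}|z_\omega(i)|^2$, and let $\mathcal Z=\{\omega_j\}$. By (4), $\sum_\omega\nu_i(\omega)W_\omega^2\le2\Lambda^2$. Hence (5) gives

$$\|\Delta\|^2\le2\Lambda^2\sum_j\sum_{i\in V_j}\frac{|z_{\omega_j}(i)|^2}{W_{\omega_j}^2}\le2\Lambda^2\,[\![W_\omega^{-1}z_\omega]\!]^2 .$$

The theorem follows from (10). ∎

#### 2) Proof of Theorem 2

Let $A=g_1'(\rho)$ and $b_k=k\rho^{k-1}/A$ for $1\le k\le a$. This is a log-concave probability distribution. Denote its mean by $\bar k$, its variance by $v^2$ and its largest value by $b_*$. Every log-concave distribution on the integers satisfies $b_*\le2/\sqrt{1+4v^2}$ [12, Theorem 1.1], so $b_*v\le1$. With $\varepsilon=\|E\|\|x\|$, (5) gives $\|y_k\|\le Ab_k\varepsilon$.

Put $\delta=\min\{1,1/(2v)\}$. For $\omega=e^{\mathrm i\theta}$ and $|\theta-\phi|\le\delta$,

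$$|g_\omega'(\rho e^{-\mathrm i\phi})|^2=A^2\sum_{k,l}b_kb_l\cos\big((k-l)(\theta-\phi)\big)\ge A^2(1-v^2\delta^2)\ge\tfrac34A^2 .$$

By (4), the roots of unity in any arc of length $2\delta$ therefore have total $\nu_i$-mass at most $4\Lambda_\circ^2/(3A^2)$.

Let $Y_i(\theta)=\sum_ky_k(i)e^{\mathrm i(k-\bar k)\theta}$. Then $|Y_i(\theta)|=|z_\omega(i)|$, and both $|Y_i|$ and $|Y_i'|$ are $2\pi$-periodic. Integration by parts gives Gallagher's inequality

$$|Y_i(\theta)|^2\le\int_{\theta-\delta}^{\theta+\delta}\Big(\frac{|Y_i|^2}{2\delta}+|Y_i||Y_i'|\Big).$$

Sum this against $\nu_i$ and then over $i$. The mass bound, Cauchy–Schwarz and Parseval give

$$\begin{aligned}
\|\Delta\|^2&\le\frac{8\pi}{3}\Lambda_\circ^2\varepsilon^2\Big(\frac1{2\delta}\sum_kb_k^2+\Big(\sum_kb_k^2\Big)^{1/2}\Big(\sum_k(k-\bar k)^2b_k^2\Big)^{1/2}\Big)\\
&\le\frac{8\pi}{3}\Lambda_\circ^2\varepsilon^2\,b_*\big(\max\{\tfrac12,v\}+v\big)\le\frac{16\pi}{3}\Lambda_\circ^2\varepsilon^2 .
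\end{aligned}$$

Since $\sqrt{16\pi/3}<4.1$, the upper bounds follow.

For the lower bound, choose $i$ and $z$ attaining $\Lambda_\circ$. On node $i$ and one other node, let $S$ be $\rho$ times a plane rotation, so that $z$ is an eigenvalue. Let $S$ vanish elsewhere. There is a complex unit eigenvector $x$ for $z$ with $|x(i)|=1/\sqrt2$. For $\tilde S=(1-t)S$, the output difference at node $i$ is $(P_i(z)-P_i((1-t)z))x(i)$. Divide by $\|S-\tilde S\|=t\rho$ and let $t\downarrow0$. This suffices, because a real matrix has the same norm on real and on complex vectors. ∎

#### 3) Proof of Theorem 3

As in [1], the later layers multiply the first-layer difference by at most $\prod_{\ell\ge2}B_\ell$. Also $\|T(S)\|\le\|T_0\|+\rho\|T_1\|$.

In case (b) we have $\Lambda_\circ\le\sqrt nL_0$ and $\rho\Lambda_\circ\le\sqrt nL_1$.

In case (a) we have $\Lambda\le\sqrt nL_0$, and we claim that $\rho\Lambda\le C\sqrt nL_1$. This is immediate if $|\alpha|\ge\rho/4$. Otherwise $|\alpha|\le1/2$ or $\rho\ge2$. Since $|g_\omega'(\alpha)|\le g_1'(|\alpha|)$, Lemma 1(i) in the first situation and (11) in the second give $|g_\omega'(\alpha)|\le144|g_\omega'(\rho)|$. By (4), $\Lambda\le144\max_i\|P_i'(\rho)\|$, which proves the claim.

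The difference bounds in Theorems 1 and 2 now give the statement with $R=0$.

For other perturbations, use the derivative bounds and estimate the Taylor remainder. By (4) and Lemma 1(i),

$$\Big(\sum_kh_{i,k}^2\Big)^{1/2}=\|P_i'(0)\|\le5\|P_i'(\rho)\|\le5\sqrt nL_0,$$

so $\|H_i\|\le5nL_0$. If $\|E\|\le1$, the terms of $(S+E)^k$ of degree at least two in $E$ have total norm at most $\binom k2(1+\rho)^n\|E\|^2$. Summing over $k\le a$ and using $5n\binom n3\le n^4$ gives the stated $R$. ∎

#### 4) Proof of Theorem 4

Let $J=\lfloor\min\{D,M\}^{1/2}\rfloor$, and let $J_0\ge20$ be a sufficiently large absolute constant.

If $J<J_0$, then $\kappa\le C$. Take all $h_{i,k}=1/g_1'(\rho)$, $S=\rho I$ and $\tilde S=(\rho-t)I$. As $t\downarrow0$, the ratio $\|F(S)-F(\tilde S)\|/t$ tends to $\sqrt n$, which suffices.

From now on $J\ge J_0$. Then $\kappa\le C\ln J$, $J\le D$ and $2J\le N$.

*Frequencies and eigenvalues.* Put $\delta=1-\rho>1/n$, $\beta=n\rho^{n-1}$ and $Q=J^2$. Then

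$$Q^{2J+1}\le2^{J^2}\le2^M=\frac1{\delta(1+\beta)} .$$

For $1\le j\le J$ choose an $n$th root of unity $\omega_j=e^{\mathrm i\theta_j}$ with $\delta Q^{2j}\le\theta_j\le2\delta Q^{2j}$. This is possible because $\delta Q^2>2\pi/n$. Put

$$\tau_j=|1-\omega_j|\in[\theta_j/2,\theta_j],\qquad \lambda_j=1-\delta Q^{2j-1}\in(\tfrac12,\rho).$$

We have $(1+\beta)\theta_j\le2/Q$ and $\rho^n\le\beta\delta\le1/Q$.

Let $\xi_j(\lambda)=(1-\omega_j)/(1-\omega_j\lambda)$. For real $\lambda$ we have $|1-\omega_j\lambda|\ge\sin\theta_j\ge\tau_j/2$, so $|\xi_j|\le2$. The product rule for divided differences gives, on $\Omega^2$,

$$\begin{aligned}
\bar\omega_j(1-\omega_j)^2g_{\omega_j}^{[1]}(\lambda,\mu)&=\xi_j(\lambda)\xi_j(\mu)(1-\mu^n)-\bar\omega_j(1-\omega_j)\xi_j(\lambda)\frac{\lambda^n-\mu^n}{\lambda-\mu}\\
&=\xi_j(\lambda)\xi_j(\mu)+O(1/Q).
\end{aligned} \tag{12}$$

If $l\le j$, then $|\xi_j(\lambda_l)-1|\le2(1-\lambda_l)/\tau_j\le4/Q$. If $l>j$, then $|\xi_j(\lambda_l)|\le\tau_j/(1-\lambda_l)\le2/Q$. Therefore

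$$\bar\omega_j(1-\omega_j)^2g_{\omega_j}^{[1]}(\lambda_l,\lambda_k)=\mathbf 1_{\{l\le j,\ k\le j\}}+O(J^{-2}). \tag{13}$$

*Filters.* Give node $j\le J$ the coefficients $h_{j,k}=\tau_j^2\cos(k\theta_j)$, and give the remaining nodes the filter of node $1$. On $\Omega$ we have $p_{j,m}=\tau_j^2\operatorname{Re}(\omega_j^{-m}g_{\omega_j})$, so (12) gives $|p_{j,m}'|\le C$. Dividing the filters by this constant at the end yields the constants $(1,\rho)$. Since $\omega_j^2\ne1$, we also have $\nu_j(\omega_j)=n\tau_j^4/4$.

*Graphs.* Let $G$ be the $J\times J$ matrix with zero diagonal and $G_{lk}=1/(\pi(l-k))$ for $l\ne k$. Hilbert's inequality states that $\|G\|\le1$. For $U\in\{I,G\}$ take the orthogonal Halmos dilation

$$V=\begin{pmatrix}U&(I-UU^{\mathsf T})^{1/2}\\(I-U^{\mathsf T}U)^{1/2}&-U^{\mathsf T}\end{pmatrix}.$$

With $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_J)$ and $\mathbf 1$ the all-ones vector, define on the first $2J$ nodes

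$$S_0=V\begin{pmatrix}\Sigma&0\\0&\Sigma\end{pmatrix}V^{\mathsf T},\qquad Z=V\begin{pmatrix}0&G\\G^{\mathsf T}&0\end{pmatrix}V^{\mathsf T},\qquad x=V\begin{pmatrix}0\\\mathbf 1\end{pmatrix}.$$

On the other nodes extend $S_0$ by $\lambda_1I$, and extend $Z$ and $x$ by zero. Then $\|Z\|\le1$ and $\|x\|^2=J$. For the pair $(S_0,S_0)$ and $j\le J$,

$$\big(g_{\omega_j}^{[1]}\{Z\}x\big)(j)=\sum_{l,k=1}^JU_{jl}\,g_{\omega_j}^{[1]}(\lambda_l,\lambda_k)\,G_{lk}.$$

By (5) and (13),

$$\|F'(S_0)\{Z\}x\|^2\ge\frac n4\sum_{j=1}^J|u_j+O(1)|^2,\qquad u_j=\sum_{l,k\le j}U_{jl}G_{lk}.$$

Write $\eta_j=\sum_{k=1}^j1/k$. For $U=I$ we get $u_j=\eta_{j-1}/\pi\ge(\ln j)/\pi$. For $U=G$ we get

$$\pi^2u_j=\sum_{k=1}^{j-1}\frac{\eta_{j-1-k}-\eta_k}{k}=\frac12\eta_{j-1}^2-\frac32\sum_{k=1}^{j-1}\frac1{k^2}\ge\frac12\ln^2j-\frac52 .$$

The middle equality uses the identities

$$\sum_{k+l\le m}\frac1{kl}=\sum_{t\le m}\frac{2\eta_{t-1}}t=\eta_m^2-\sum_{k\le m}\frac1{k^2},\qquad 2\sum_{k\le m}\frac{\eta_k}k=\eta_m^2+\sum_{k\le m}\frac1{k^2}.$$

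Keep the terms with $j\ge J/2$. For $J_0$ large enough, $\|F'(S_0)\{Z\}\|$ is at least $c\sqrt n\ln J$ when $U=I$, and at least $c\sqrt n\ln^2J$ when $U=G$.

Finally, write $Z=Z_+-Z_-$ using entrywise positive and negative parts, and put $S=S_0+tZ_+$ and $\tilde S=S_0+tZ_-$. For small $t>0$ these symmetric matrices have spectra in $[\rho/2,\rho]$. Also $S-\tilde S=tZ$, and $(F(S)-F(\tilde S))/t\to F'(S_0)\{Z\}$ as $t\downarrow0$. The choice $U=G$ proves the first assertion. For $U=I$ the matrix $S_0$ is diagonal with positive diagonal entries, so $S$ and $\tilde S$ are nonnegative. This proves the second. ∎

## IV. Discussion and Conclusions

The conditions on cyclic shifts introduced in [1] imply much more stability than (1) suggests. On spectral intervals and discs, the sensitivity of an Agg-GNN is bounded uniformly in the size of the graph. Apart from the necessary factor $\sqrt{a+1}$, the only unbounded loss arises when many nodes use different filters and an end of the spectral interval lies slightly inside $(-1,1)$. Theorems 3 and 4 give the exact order of this loss on every interval $[-\rho,\rho]$.

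For training on undirected graphs, it is enough to control $\|P_i'(\alpha)\|^2$ and $\|P_i'(\rho)\|^2$. Derivatives need not be constrained across the whole interval.

We have not optimized the absolute constants. For directed graphs we have treated only discs centered at the origin, and the optimal factor for other regions of the complex plane remains open.

## Appendix: Auxiliary Results

**Lemma 1.** *Let $r\ge0$, $|\omega|=1$, $d=|1-\omega r|$ and $\beta=nr^{n-1}$.*

*(i) If $\omega^n=1$, then $|g_\omega'(r)|\ge1/5$.*

*(ii) If $\omega^{2n}=1$ and $\omega\ne1$, then $\beta\le8d(1+|g_\omega'(r)|)$ and $|1-r^n|\le9d^2(1+|g_\omega'(r)|)$.*

*Proof.* Since $g_1'(r)\ge1$, we may assume $\omega\ne1$. Put $\epsilon=\omega^n=\pm1$. Differentiating $g_\omega(\lambda)=(1-\epsilon\lambda^n)/(1-\omega\lambda)$ gives

$$X:=d^2|g_\omega'(r)|=|\beta(\bar\omega-r)+r^n-\epsilon| .$$

(i) Here $X=|A-\beta\bar\omega|$ with $A=1+(n-1)r^n\ge r$. Also $A-\beta=(1-r)^2g_1'(r)\ge(1-r)^2$. Hence $X\ge A-\beta\ge(1-r)^2$, and $A|1-\omega|\le X+(A-\beta)\le2X$. Thus $d^2=(1-r)^2+r|1-\omega|^2\le5X$.

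(ii) We show that $\beta d\le8(X+d^2)$. Note that $|1-\omega|\ge2/n$ and $d\le|1-\omega|+|1-r|$. The following cases are exhaustive.

- If $\operatorname{Re}\omega\le0$, then $d\ge\max\{1,r\}$. So $\beta d\le X+r^n+1\le X+\beta d/2+d^2$.
- If $\operatorname{Re}\omega>0$ and $|1-r|\le4|1-\omega|$, then $X\ge\beta|\operatorname{Im}\omega|\ge\beta|1-\omega|/\sqrt2\ge\beta d/8$.
- If $r-1>4|1-\omega|$, then $r^n\ge9$ and $\beta d\ge n(1-1/r)r^n\ge\frac{8n}{n+8}r^n\ge1.6r^n$. So $r^n+1\le0.7\beta d$ and $X\ge0.3\beta d$.
- If $1-r>4|1-\omega|$, put $u=n(1-r)>8$. Then $\beta d\le\frac54ue^{-u/2}<0.2$, while $|r^n-\epsilon|>0.9$. So $X\ge\beta d$.

The second inequality follows from $|1-r^n|\le|r^n-\epsilon|\le X+\beta d$. ∎

**Lemma 2.** *If $E$ is supported on $[0,r]^2$ and $\psi_k(\lambda)=\lambda^{k-1}(\lambda-r)$, then $\|\psi_k^{[1]}\{E\}\|\le3r^{k-1}\|E\|$.*

*Proof.* Write $k-1=u+v$ with nonnegative integers satisfying $|u-v|\le1$. Then

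$$\psi_k^{[1]}(\lambda,\mu)=\frac{\lambda^u-\mu^u}{\lambda-\mu}(\mu-r)\mu^v+\lambda^u\mu^v+\lambda^u(\lambda-r)\frac{\lambda^v-\mu^v}{\lambda-\mu}.$$

On $[0,r]$ we have $(r-\lambda)\lambda^j\le r^{j+1}/(j+1)$. By (6), this kernel acts with norm at most $r^{k-1}\big(\frac u{v+1}+1+\frac v{u+1}\big)\le3r^{k-1}$. ∎

For the next lemma fix $r>0$. Let $\varphi=(\varphi_\omega)$ be a finite family of functions on $[0,r]$, extended by zero elsewhere. Define

$$\mathfrak M_S(\varphi)=\sup_{\|y\|\le1}[\![\varphi_\omega(S)y]\!].$$

Let $\Gamma(\varphi)$ be the infimum of $AA'$ over all representations

$$\varphi_\omega(\lambda)=\sum_jc_j(\omega)b_j(\lambda),\qquad \sup_\omega\sum_j|c_j(\omega)|^2\le A^2,\qquad \sup_\lambda\sum_j|b_j(\lambda)|^2\le A'^2 .$$

This is the standard Hilbert space factorization norm. It is subadditive, as one sees by rescaling to $A=A'$ and concatenating representations.

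Write $s=r-\lambda$. A $C^1$ function $q$ on $[0,r]$ is a *cutoff at scale* $t\in r2^{\mathbb Z}$ if

$$q|_{s=0}=1,\qquad |q|\le\frac{36t}{t+s},\qquad |q'|\le\frac{36t}{(t+s)^2}. \tag{14}$$

**Lemma 3.** *Let $S,\tilde S$ be symmetric.*

*(a) $\mathfrak M_S(\varphi)\le\Gamma(\varphi)$, and $[\![\varphi_\omega(S)E\varphi_\omega(\tilde S)x]\!]\le\mathfrak M_S(\varphi)\Gamma(\varphi)\|E\|\|x\|$.*

*(b) If the $t_\omega$ take at most $J$ values, then $\Gamma(\mathbf 1_{t_\omega})\le1+\log_2J$.*

*(c) If each $q_\omega$ is a cutoff at scale $t_\omega$, then $\Gamma(q_\omega-\mathbf 1_{t_\omega})\le C$.*

*Proof.* (a) Fix a representation of $\varphi$. At each node, Cauchy–Schwarz gives

$$|\varphi_\omega(S)y|^2\le A^2\sum_j|b_j(S)y|^2,\qquad |\varphi_\omega(S)E\varphi_\omega(\tilde S)x|^2\le A^2\sum_j|\varphi_\omega(S)Eb_j(\tilde S)x|^2 .$$

Take maxima over $\omega$ and sum over the nodes. Both claims follow, because the spectral theorem gives $\sum_j\|b_j(S)y\|^2\le A'^2\|y\|^2$, and likewise for $\tilde S$.

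(b) The supports form a chain $X_1\subset\dots\subset X_J$. Put $X_0=\emptyset$. For each dyadic interval $I\subset\{1,\dots,J\}$ let $b_I$ be the indicator of $\bigcup_{l\in I}(X_l\setminus X_{l-1})$. Each $\{1,\dots,j\}$ is a disjoint union of at most $1+\log_2J$ such intervals, and each $l$ lies in at most $1+\log_2J$ of them. This gives a representation with $A^2=A'^2=1+\log_2J$.

(c) Regard $f=q_\omega-\mathbf 1_{t_\omega}$ as a function of $s$, and write $t_\omega=r2^{-j}$. For $l\ge0$ and $v\in(1/2,1]$ put $f_l(v)=f(r2^{-l}v)$. On this block the indicator equals $1$ if $l\ge j$ and $0$ otherwise. In both cases (14) gives $|f_l|+|f_l'|\le C2^{-|l-j|}$.

Thus $(f_l)_{l\ge0}$ has norm at most $C$ in the direct sum of Sobolev spaces $\bigoplus_lH^1(1/2,1)$. For $s>0$, the value $f(s)$ is a point evaluation in one summand, and these functionals have norm at most $C$. Also $f(0)=0$. Expanding the vectors and the functionals in an orthonormal basis gives the required representation. ∎

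The last lemma is a resolvent version of Stein's maximal theorem [9]. We include its proof for completeness.

**Lemma 4.** *Let $S$ be symmetric with property (P), and let $R_t=t((t+1)I-S^2)^{-1}$. For any finite family of numbers $t_\omega>0$, we have $[\![R_{t_\omega}y]\!]\le8\|y\|$.*

*Proof.* The matrices $e^{-u(I-S^2)}$ are contractions with nonnegative entries, and $R_t=\int_0^\infty te^{-tu}e^{-u(I-S^2)}\,du$. For $t\le t'$,

$$\int_0^ute^{-t(u-v)}t'e^{-t'v}\,dv\le te^{-tu/2}\int_0^\infty t'e^{-t'v/2}\,dv=2te^{-tu/2}.$$

Hence $R_tR_{t'}\le4R_{t/2}$ entrywise.

Given $t_1,\dots,t_N>0$, let $Y$ be the matrix whose $i$th row is the $i$th row of $R_{t_i}$. Define $Y'$ in the same way from the numbers $t_i/2$. Let $\mathfrak m\le\sqrt N$ be the supremum of $\|Y\|$ over all choices of the $t_i$. Then

$$0\le(YY^{\mathsf T})_{ij}=(R_{t_i}R_{t_j})_{ij}\le4Y'_{ij}+4Y'_{ji}.$$

It follows that $\mathfrak m^2\le8\mathfrak m$, so $\mathfrak m\le8$. Choosing at each node the $t_\omega$ that maximizes $|(R_{t_\omega}y)(i)|$ completes the proof. ∎

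## References

[1] A. Parada-Mayorga, Z. Wang, F. Gama, and A. Ribeiro, "Stability of aggregation graph neural networks," arXiv:2207.03678, 2022.

[2] F. Gama, A. G. Marques, G. Leus, and A. Ribeiro, "Convolutional neural network architectures for signals supported on graphs," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[3] F. Gama, J. Bruna, and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[4] F. Gama, B. G. Anderson, and S. Sojoudi, "Node-variant graph filters in graph neural networks," arXiv:2106.00089, 2021.

[5] Z. Gao, A. Prorok, and E. Isufi, "On the trade-off between stability and representational capacity in graph neural networks," arXiv:2312.02372, 2023.

[6] H. Kenlay, D. Thanou, and X. Dong, "Interpretable stability bounds for spectral graph filters," arXiv:2102.09587, 2021.

[7] A. B. Aleksandrov and V. V. Peller, "Operator Lipschitz functions," *Russian Math. Surveys*, vol. 71, 2016.

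[8] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. American Mathematical Society, 1989.

[9] E. M. Stein, "On the maximal ergodic theorem," *Proc. Natl. Acad. Sci. USA*, vol. 47, 1961.

[10] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[11] P. X. Gallagher, "The large sieve," *Mathematika*, vol. 14, 1967.

[12] S. G. Bobkov, A. Marsiglietti, and J. Melbourne, "Concentration functions and entropy bounds for discrete log-concave distributions," arXiv:2007.11030, 2020.
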